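# Memory needed to steer payoff-maximizing players to a prescribed strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed strategy in the iterated Prisoner's Dilemma can lead a self-interested learner to cooperate. We ask where else it can lead the learner, and how much memory this takes. We consider undiscounted payoffs and require gradient learning to converge from every initial strategy to exactly the prescribed one. In the donation game, a memory-one player can steer a reactive learner to a target if and only if the target lies on the boundary of the reactive square. In every Prisoner's Dilemma, memory two suffices for every reactive target. It also suffices for every target of a memory-one learner with a fixed positive error rate, whereas memory one reaches at most the sixteen vertices of that learner's strategy space. For a learner who reacts to the co-player's last $n$ moves, the least memory that reaches all targets is $n$ or $n+1$. For a memory-$n$ learner with errors, it is at least $n+1$ and at most linear in $n$.

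## I. Introduction

In the Prisoner's Dilemma (PD), players X and Y simultaneously cooperate or defect. Mutual cooperation pays $R$, mutual defection pays $P$, and a lone defector receives $T$ while the cooperator receives $S$, where $T>R>P>S$. The donation game has $[R,S,T,P]=[b-c,-c,b,0]$ with $b>c>0$. When the game is repeated and X adapts to a fixed strategy of Y, that strategy determines the payoff landscape on which X learns.

Press and Dyson showed that zero-determinant strategies impose a linear relation on the two payoffs [1]. They include the equalizers, which fix the co-player's payoff [2], and the extortioners, against which every adapting path of a memory-one learner leads to the maximal payoffs [3]. Other memory-one strategies can leave the learner at a suboptimal payoff [4]. Chen and Fu introduced unbending strategies, against which extortion backfires [5], and studied their effect on reactive learners [6]. Those learners end at full defection, at full cooperation, or somewhere on a neutral edge of generous strategies. In the last case Y does not control how generous the learner becomes.

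This suggests an inverse question. *Which strategies can a fixed player make the learner adopt?* For instance, can Y choose the learner's exact generosity, or turn the learner into an unbending player?

Several earlier results bear on this question. A player whose memory is as long as the co-player's has a deterministic best reply [7]. With partial observation, optimal play may have to be random [8], and every polynomial is the objective of some decision problem with imperfect recall [9]. The closest mechanism appears in Fujimoto, Ariu and Abe [10], where a player with longer memory makes the opponent's payoff strictly concave in a zero-sum game. Prescribed strategies have also been induced by external rewards [11] and by a controller whose strategy varies during learning [12]. Our player Y has one fixed strategy and can pay X only through moves in the PD.

We determine exactly which reactive strategies one round of memory can teach in the donation game. We then show that a second round removes every restriction, both for reactive learners and for memory-one learners with errors, and we bound the memory needed against longer-memory learners. The constructions start from the flat landscape of an equalizer and add a small penalty for the squared distance from the target.

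## II. Adaptive Learning Dynamics against a Fixed Co-Player

*a) Payoff structure – equalizers with a bonus:* Let $x_t,y_t\in\{0,1\}$ be the moves of X and Y in round $t$, with $1$ for cooperation. They are independent given the past. The payoff of X in one round is
$$g(x,y)=g(0,y)-c_yx,$$
where $g(0,0)=P$, $g(0,1)=T$, $c_0=P-S$ and $c_1=T-R$. We use this formula for all $x\in[0,1]$. Throughout, we fix a baseline $O\in(P,R)$, so that
$$O-g(x,0)>0>O-g(x,1).\tag{1}$$

Before round $t$, player X makes an observation $h_t\in H$ and cooperates with probability $p_{h_t}$. The strategy $p$ ranges over a box $B$.

- A *reactive-$n$ learner* observes $h_t=(y_{t-n},\dots,y_{t-1})$, and $B=[0,1]^H$. For $n=1$ this is the reactive square of [6].
- A *memory-$n$ learner* observes both players' last $n$ moves, and $B=[\varepsilon,1-\varepsilon]^H$ for a fixed error rate $0<\varepsilon<1/2$. Without errors, some components of a target such as full cooperation would never be used.

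Player Y has *memory $L$* if its probability $q_t$ of cooperating in round $t+1$ is a fixed function of rounds $t-L+1,\dots,t$. The play is then a finite Markov chain. We write $s_X(p)$ for the long-run average payoff of X, and $\mathbb E$ for a stationary expectation. By Cramer's rule, the stationary distribution depends smoothly on the transition probabilities wherever it is unique.

The following is a form of Akin's lemma [13]; see [14], [15] for longer memory.

**Proposition 1** (Equalizer with a bonus). Let $i,j\ge0$, let $\phi>0$, and let $f_t$ be a function of finitely many recent rounds. If
$$q_t=y_{t-i}+\phi\,[\,O-g(x_{t-j},y_{t-j})+f_t\,],$$
then $s_X=O+\mathbb Ef_t$.

*Proof.* Take expectations and use $\mathbb Eq_t=\mathbb Ey_{t+1}=\mathbb Ey_{t-i}$. ∎

*b) Steering to a target:* A point $p\in B$ is a *rest point* of a function $F$ if $\nabla F(p)\cdot(p'-p)\le0$ for all $p'\in B$. Every local maximizer is a rest point.

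**Definition 1** (Steering). A strategy of Y *steers X to* $p^*\in B$ if $s_X$ is independent of the opening moves, is continuously differentiable on $B$, and has $p^*$ as its only rest point.

In particular, $p^*$ is then the unique maximizer of $s_X$. Gradient learning with rates $\omega_h>0$ is the system $\dot p_h=\omega_hV_h(p)$. Here $V_h=\partial s_X/\partial p_h$, except that $V_h=0$ when this derivative points out of $B$ at a face.

**Proposition 2** (Global convergence). If Y steers X to $p^*$, then every trajectory of gradient learning converges to $p^*$, for all positive rates.

*Proof.* Along a trajectory, $\dot s_X=\sum_h\omega_hV_h^2$. This function of $p$ is lower semicontinuous and vanishes only at $p^*$. It therefore has a positive lower bound outside any open neighborhood of $p^*$. Since $s_X$ is bounded, the trajectory enters every such neighborhood. Hence $s_X$ increases to its maximum, and uniqueness of the maximizer gives convergence. ∎

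*c) Two tools:* Our strategies for Y will change their pattern of play only rarely. We need a standard fact about such chains [16], and include a short proof.

**Proposition 3** (Rare switching). Let $M(z,\phi)$ be polynomial in $(z,\phi)$ and stochastic for $z$ in a compact box $Z$ and small $\phi\ge0$. Partition the states into cells with indicator vectors $\mathbf 1_j$. Suppose that for every $z\in Z$:

1. at $\phi=0$, each cell $i$ is closed and has a unique stationary distribution $\mu_i$;
2. the rate matrix $A_{ij}=\mu_i\,\partial_\phi M(z,0)\,\mathbf 1_j$ is irreducible.

Then the stationary distribution is unique for small $\phi>0$ and extends smoothly to a neighborhood of $Z\times\{0\}$. Its value at $\phi=0$ is $\sum_i\nu_i\mu_i$, where $\nu$ is the positive probability vector with $\nu A=0$.

*Proof.* Since $M(z,0)\mathbf 1_j=\mathbf 1_j$, every stationary distribution $\pi$ for $\phi>0$ satisfies
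$$\pi(M-I)=0,\qquad \pi\,\frac{M(z,\phi)-M(z,0)}{\phi}\,\mathbf 1_j=0\ \text{ for all }j,\qquad \pi\mathbf 1=1 .$$
Write this system as $\pi N=\beta$, where $N$ is polynomial in $(z,\phi)$. At $\phi=0$, the first equations force $\pi=\sum\nu_i\mu_i$ with real $\nu_i$. The others become $\nu A=0$ and $\sum\nu_i=1$. The solution is unique, so $N$ has full row rank on $Z\times\{0\}$ and hence nearby. There $\pi=\beta N^{\top}(NN^{\top})^{-1}$, which is smooth. ∎

The penalties that Y can impose are weighted by the frequencies of the observations. These frequencies depend on $p$, so the payoff need not be concave. To exclude traps, we pass to state–action frequencies, a classical device for Markov decision processes [17], [8]. From now on, $\delta=p-p^*$.

**Proposition 4** (A landscape without traps). Let $\pi_p$ be a positive probability vector on $H$ that is smooth in $p\in B$. Suppose it is the only probability vector solving a system of linear equations in the quantities $\pi(h)$ and $\pi(h)p_h$, with coefficients independent of $p$. Let $F(p,\lambda,\phi)$, with $\lambda\in\mathbb R^H$, be smooth near $B\times\{0\}\times\{0\}$ and satisfy
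$$F(p,\lambda,0)=\sum_h\alpha_h\,\pi_p(h)\,\delta_h(\lambda_h-\delta_h)\tag{2}$$
for constants $\alpha_h>0$. Then there is a function $\lambda(\phi)\to0$ such that, for all small $\phi$, the only rest point of $F(\cdot,\lambda(\phi),\phi)$ is $p^*$.

*Proof.* First consider $G=-F(\cdot,0,0)$. For $p\ne p^*$ and $\theta\in[0,1]$, put
$$\pi^\theta=(1-\theta)\pi_p+\theta\pi_{p^*},\qquad p^\theta_h=p_h^*+\frac{(1-\theta)\pi_p(h)}{\pi^\theta(h)}\,\delta_h .$$
The curve $p^\theta$ is smooth, starts at $p$, and stays in $B$. Moreover,
$$\pi^\theta(h)p_h^\theta=(1-\theta)\pi_p(h)p_h+\theta\pi_{p^*}(h)p_h^*.$$
By linearity and uniqueness, $\pi^\theta=\pi_{p^\theta}$. Since $\pi^\theta\ge(1-\theta)\pi_p$,
$$G(p^\theta)=\sum_h\alpha_h\frac{(1-\theta)^2\pi_p(h)^2}{\pi^\theta(h)}\,\delta_h^2\le(1-\theta)G(p).$$
The derivative at $\theta=0$ is thus at most $-G(p)<0$. So $p$ is not a rest point of $F(\cdot,0,0)$.

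Next, $\nabla_pF(p^*,\lambda,0)=(\alpha_h\pi_{p^*}(h)\lambda_h)_h$. The implicit function theorem gives $\lambda(\phi)\to0$ with $\nabla_pF(p^*,\lambda(\phi),\phi)=0$.

The Hessian in $p$ at $(p^*,0,0)$ is diagonal with negative entries. Hence $F(\cdot,\lambda(\phi),\phi)$ is strictly concave on a fixed open ball $U$ around $p^*$ for all small $\phi$, and $p^*$ is its only rest point in $U\cap B$. On the compact set $B\setminus U$, the continuous function $\max_{p'\in B}\nabla_pF\cdot(p'-p)$ is positive at $(\lambda,\phi)=(0,0)$. It remains positive for small $\phi$. ∎

## III. Steering Control Over the Learner's Strategy

We begin with the setting of [6] and then allow Y more memory. In each case we first restrict where the maximum of the payoff can lie, and then construct payoffs that lead to the target.

### The impact of one round of memory on steered learning dynamics

Let X be reactive, cooperating with probability $p_1$ after a cooperation and $p_2$ after a defection, and put $d=p_1-p_2$. Write the memory-one strategy of Y as
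$$q(x,y)=a_0+a_1x+a_2y+a_3xy .$$
A signed measure of total mass one on the four outcomes is determined by its moments $u=\mathbb Ex$, $v=\mathbb Ey$ and $w=\mathbb Exy$. It is invariant exactly when
$$v=a_0+a_1u+a_2v+a_3w,\tag{3}$$
$$u=p_2+dv,\qquad w=p_2v+de,\tag{4}$$
where $e=\mathbb E[yq]=(a_0+a_2)v+(a_1+a_3)w$.

#### A. Maximum of the Payoff

**Theorem 1** (No interior target). In any PD, let a reactive learner face a memory-one strategy for which $s_X$ is independent of the opening in the interior of the square. Then $s_X$ has no strict local maximum in the interior.

*Proof.* For interior $p$, every closed class contains both $(0,y)$ and $(1,y)$ for some $y$. Two closed classes can therefore occur only if Y always repeats its own move, and then the payoff depends on the opening. So the invariant measure of mass one is unique.

Fix an interior $p^*$ with moments $(u,v,w)$. Regard (4) as a linear system in $(p_2,d)$. Its determinant is $e-v^2$.

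If $e=v^2$, the solutions form a line through $p^*$. All interior strategies on this line have the same stationary distribution, and hence the same payoff.

If $e\ne v^2$, move $(u,v,w)$ along a line that preserves both (3) and the payoff. Such a line exists because these are two linear conditions on three variables. Solving (4) along it gives strategies arbitrarily close to $p^*$ with the same payoff. They differ from $p^*$ because their invariant measures differ. ∎

#### B. Monotonicity of the Payoff

**Theorem 2** (Every boundary target). In the donation game, a reactive learner can be steered to each boundary point of the square by some memory-one strategy.

*Proof.* Put $\kappa=c/b$ and $\rho=O/b\in(0,1-\kappa)$. For $\lambda\in[-1,3]$ and small $|\gamma|$, let
$$q(x,y)=\gamma y+(1-\gamma)\,[\,\rho+\kappa x+\gamma^2x(\lambda-y)\,].$$
All four probabilities lie in $(0,1)$. The stationary distribution is thus unique on the closed square and smooth in $(p,\lambda,\gamma)$. With $F=\lambda u-w$, equation (3) gives
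$$v=\rho+\kappa u+\gamma^2F,\qquad s_X=bv-cu=O+b\gamma^2F .$$
For $\gamma\neq0$ it is enough to find the rest points of $F$.

By (4), $w-uv=d(e-v^2)$. By (3),
$$e-v^2=a_1(w-uv)+a_2v(1-v)+a_3w(1-v).$$
Combining the two identities,
$$w-uv=\frac{d\,(a_2+a_3u)\,v(1-v)}{1-d\,[a_1+a_3(1-v)]}.$$
Here $a_1=\kappa+\mathcal O(\gamma)$, $a_2=\gamma$ and $a_3=-(1-\gamma)\gamma^2$. Consequently
$$F=u(\lambda-\rho-\kappa u)-\gamma\Psi,\tag{5}$$
where $\Psi$ is smooth in $(p,\lambda,\gamma)$ and equals $d\,v(1-v)/(1-\kappa d)$ at $\gamma=0$.

Write $\partial_i=\partial/\partial p_i$ and $D=(\partial_2u)\partial_1-(\partial_1u)\partial_2$, so that $Du=0$. At $\gamma=0$ we have $v=\rho+\kappa u\in(0,1)$ and
$$\partial_1u=\frac{v}{1-\kappa d}>0,\qquad \partial_2u=\frac{1-v}{1-\kappa d}>0 .$$
Then $Dv=0$ and $Dd>0$, which gives $D\Psi>0$. By compactness, $\partial_1u$, $\partial_2u$ and $D\Psi$ stay bounded below by a positive constant for small $|\gamma|$. By (5), $DF=-\gamma D\Psi$.

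Fix a small $\gamma<0$, so that $DF>0$. The direction $D$ raises $p_1$ and lowers $p_2$. All rest points therefore lie on the path
$$\Gamma=\{p_2=0\}\cup\{p_1=1\}$$
from $(0,0)$ through $(1,0)$ to $(1,1)$. Along this path $u$ increases from $0$ to $1$, and we use it as the parameter.

On each edge, (5) shows that $F$ has slope $\lambda-\rho-2\kappa u+\mathcal O(\gamma)$ and second derivative $-2\kappa+\mathcal O(\gamma)<0$. At the corner the slope drops by
$$\frac{\partial_1F}{\partial_1u}-\frac{\partial_2F}{\partial_2u}=\frac{DF}{\partial_1u\,\partial_2u}>0 .$$
So $F$ is strictly concave in $u$ along all of $\Gamma$, and its maximizer is the only rest point.

Being unique, this maximizer is continuous in $\lambda$. The slope shows that it is $(0,0)$ for $\lambda=-1$ and $(1,1)$ for $\lambda=3$. It therefore passes through every point of $\Gamma$. For $\gamma>0$, the same argument with the two coordinates interchanged covers $\{p_1=0\}\cup\{p_2=1\}$. ∎

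In the donation game, then, memory one reaches exactly the boundary of the square. This includes Tit-for-Tat, every reactive extortioner, and generous Tit-for-Tat with any chosen generosity. It excludes every reactive equalizer whose baseline lies strictly between $0$ and $b-c$.

### The impact of longer memory on steered learning dynamics

The remaining results hold in every PD.

#### C. Maximum of the Payoff

The lower bounds use a known principle: randomization cannot be strictly optimal at an observation that reveals the state of the chain [8, Proposition 7]. Part (i) below is an instance of it; see also [7].

**Theorem 3** (Too little memory).

(i) A strategy of memory at most $n$ can steer a memory-$n$ learner only to a vertex of $B$.

(ii) For $n\ge2$, there is a target to which no strategy of memory at most $n-1$ steers a reactive-$n$ learner.

*Proof.* Vary one component $p_h\in(0,1)$ and keep the others fixed. The transition graph does not change, so we may compute $s_X$ in a fixed recurrent class. Suppose $p_h$ is used in exactly one state of that class. The expected payoff and expected length of an excursion from this state are both affine in $p_h$. Their ratio $s_X$ is therefore monotone in $p_h$. If $p_h$ is not used, $s_X$ is constant. In neither case can an interior value of $p_h$ be the unique maximizer.

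For (i), take the last $n$ rounds as the state. Each observation is then a single state.

For (ii), let $o$ be the word $01^{n-1}$. Take $p^*_o=1/2$ and $p^*_h=0$ for $h\ne o$, and vary $p_o$. Let the state consist of the last $n$ moves of Y and the last $n-1$ moves of X. Two occurrences of $o$ cannot overlap. Whenever X observes $o$, its previous $n-1$ observations were therefore different from $o$, and its previous $n-1$ moves were defections. So $p_o$ is used in at most one recurrent state. ∎

#### D. Monotonicity of the Payoff

If $x$ and $x'$ are independent responses to the same observation $h$, then $(x-p_h^*)(x'-p_h^*)$ has mean $\delta_h^2$. This is the classical unbiased estimator of a square [18]. The difficulty is to fit two such responses into a short window. Against a reactive learner, Y can do so by playing almost periodically.

**Theorem 4** (One extra round for reactive learners). For every $n\ge1$ and every target $p^*\in[0,1]^H$, some strategy of memory $n+1$ steers the reactive-$n$ learner to $p^*$.

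*Proof.* With $h=h_t$ and $\lambda\in[-1,1]^H$, define
$$q_t=y_{t+1-n}+\phi\,[\,O-g(x_{t+1-n},y_{t+1-n})\,]+\phi^2(x_t-p_h^*)(\lambda_h+p_h^*-x_{t-n}).$$
This rule uses only rounds $t-n,\dots,t$. By (1), it takes values in $(0,1)$ for small $\phi>0$. Proposition 1 gives $s_X=O+\phi F$, where
$$F=\mathbb E\big[(x_t-p_{h_t}^*)(\lambda_{h_t}+p_{h_t}^*-x_{t-n})\big].$$

Take the last $n+1$ rounds as the state. Put two states in the same cell if the words formed by the last $n$ moves of Y are cyclic rotations of each other. At $\phi=0$, player Y repeats its word forever, so each cell is closed. Its stationary distribution is unique: the word is uniform over its distinct rotations, and the responses of X are independent given the moves of Y.

Now let $h=h_{t+1}$, with first letter $a=y_{t+1-n}$. Player Y changes this letter with probability
$$\phi\,|O-g(x_{t+1-n},a)|+\mathcal O(\phi^2).$$
Under the stationary distribution of the cell, $h_{t+1-n}=h$, so $x_{t+1-n}$ has conditional mean $p_h$. By (1), the mean rate of change is $|O-g(p_h,a)|$, which is positive and affine in $p_h$. Every letter of the cyclic word can change in this way, so the rate matrix is irreducible.

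By Proposition 3, $F$ extends smoothly to $\phi=0$. The limiting distribution $\pi_p$ of the observation is positive. It is the only probability vector that is constant on rotation classes and for which the flows $\pi(h)|O-g(p_h,a)|$ into and out of each class balance. These conditions are linear in $\pi(h)$ and $\pi(h)p_h$.

At $\phi=0$, the moves $x_{t-n}$ and $x_t$ are independent responses to the same observation. Hence $F$ has the form (2) with $\alpha_h=1$. Proposition 4 supplies the required $\lambda$ for every small $\phi>0$. ∎

This argument does not apply to a memory-one learner, since Y cannot make X repeat its own move. Nor does a window of two rounds contain two complete observation–response pairs. We overcome the first obstacle through the reversibility of two-state chains. For the second, Y lets the older move influence the time at which it switches.

**Theorem 5** (Two rounds for memory-one learners). For every $0<\varepsilon<1/2$ and every $p^*\in[\varepsilon,1-\varepsilon]^4$, some strategy of memory two steers the memory-one learner to $p^*$.

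*Proof.* Write $h=(x,y)=(x_{t-1},y_{t-1})$. For $\lambda\in[-1,1]^4$, define
$$\begin{aligned}
q_t&=y_t+\phi\,[\,O-g(x_{t-1},y_{t-1})+f_t\,],\\
f_t&=(x_t+T-S)(y_{t-1}-y_t)+\phi\,\psi_t,\\
\psi_t&=x_t\,[O-g(0,y)]+c_y\big[(p_h^*)^2+(2p_h^*+\lambda_h)(x_t-p_h^*)\big].
\end{aligned}$$
This rule has memory two. At $\phi=0$, the bracket in $q_t$ is negative when $y_t=1$ and positive when $y_t=0$. For $y_{t-1}=y_t$ this is (1). Otherwise the bracket is at most $O-T$ or at least $O-S$, respectively. So $q_t\in(0,1)$ for small $\phi>0$.

The term $(T-S)(y_{t-1}-y_t)$ has mean zero. Stationarity and the conditional independence of the two moves give
$$\begin{aligned}
\mathbb E[x_t(y_{t-1}-y_t)]&=\mathbb E[x_{t+1}(y_t-y_{t+1})]\\
&=\mathbb E[p_{(x_t,y_t)}(y_t-q_t)]\\
&=\phi\,\mathbb E\big[p_{(x_t,y_t)}\,(g(x_{t-1},y_{t-1})-O-f_t)\big].
\end{aligned}$$
By Proposition 1, $s_X=O+\phi F$ with
$$F=\mathbb E\big[p_{(x_t,y_t)}\,(g(x_{t-1},y_{t-1})-O-f_t)\big]+\mathbb E\psi_t .\tag{6}$$

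Take the last two rounds as the state, and form two cells according to $y_t$. At $\phi=0$, player Y plays a constant $y$, and $(x_t)$ is a two-state chain with positive transition probabilities. Both switching rates are positive by (1). Proposition 3 shows that $F$ extends smoothly to $\phi=0$. The limiting distribution $\pi_p$ is positive, and it is the only probability vector with
$$\pi(1,y)=\sum_x\pi(x,y)\,p_{(x,y)}\quad(y=0,1),\qquad \sum_{x,y}\pi(x,y)\,[O-g(x,y)]=0 .$$
These equations have the form required by Proposition 4.

It remains to evaluate (6) at $\phi=0$, where $y_{t-1}=y_t$ and $f_t=0$ almost surely. In a stationary two-state chain, the transitions $0\to1$ and $1\to0$ are equally frequent. The pair $(x_{t-1},x_t)$ is therefore exchangeable given $y_t$, and
$$\mathbb E[x_{t-1}\mid x_t=x,\ y_t=y]=p_{(x,y)} .$$
The first term of (6) is thus
$$\sum_{h=(x,y)}\pi_p(h)\big(p_h\,[g(0,y)-O]-c_yp_h^2\big).$$
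Adding $\mathbb E\psi_t$ gives
$$F(p,\lambda,0)=\sum_{h=(x,y)}c_y\,\pi_p(h)\,\delta_h(\lambda_h-\delta_h).$$
Since $c_0,c_1>0$, Proposition 4 completes the proof. ∎

**Example 1** (Teaching a player to be unbending). Let $r$ be any memory-one unbending strategy of [5], [6], such as $[1,r_2,0,r_4]$ from class A. Apply Theorem 5 with $p_h^*=\varepsilon+(1-2\varepsilon)r_h$. From every initial strategy, the learner converges to $r$ as executed with its own error rate.

For a general memory-$n$ learner, Y can record in its own moves which observation it is testing, and then wait for that observation to occur.

**Theorem 6** (Linear memory for memory-$n$ learners). There is a constant $C$, depending only on $R,S,T,P$ and $O$, with the following property. For every $n\geq1$, every $0<\varepsilon<1/2$ and every $p^*\in[\varepsilon,1-\varepsilon]^H$, some strategy of memory at most $Cn$ steers the memory-$n$ learner to $p^*$.

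*Proof.* Let $m$ be the least integer with $m>2n+5$ and
$$m\min\{R-O,\,O-P\}>(2n+5)(T-S)+1 .$$
Player Y plays in blocks of length $\ell=m+2n+5$, each of the form
$$a^m\;01\;j\;\xi\;\zeta\;0,\qquad a\in\{0,1\},\quad j\in\{0,1\}^2,\quad \xi,\zeta\in\{0,1\}^n .$$
The block has *label* $(j,h)$. Here $h=(\xi,\zeta)$ is the observation in which X played $\xi$ and Y played $\zeta$.

Call the block a *hit* if X plays $\xi$ during the field $\zeta$. This has conditional probability at least $\varepsilon^n$. After a hit, the move of X in the last round of the block is a response to $h$, which we call the *answer*. The next label and a score $Q$ are determined as follows.

- If $j=00$, the block is *idle*. With probability $1-\phi$ the next label consists of zeros. Otherwise a test starts, with $j=01$ and a uniformly random $h$.
- If $j=01$, a hit with answer $x$ changes $j$ to $1x$ and keeps $h$.
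- If $j=1x$, a hit with answer $x'$ ends the test. The next label consists of zeros, and $Q=(x-p_h^*)(x'-p_h^*)$.

During a test, a block that is not a hit leaves the label unchanged. We set $Q=0$ unless a test ends.

Let $W$ be the total payoff of X in the block. The next value of $a$ is $1$ with probability
$$a+\sigma(O\ell-W-Q),\tag{7}$$
independently of the next label. By the choice of $m$, we have $W>O\ell+1$ if $a=1$, and $W<O\ell-1$ if $a=0$. Since $|Q|\le1$, expression (7) lies in $(0,1)$ for a small fixed $\sigma>0$.

*Memory.* A constant run of length $m$ must meet a field $a^m$, and the following $01$ terminates that run. The pattern $a^m01$ therefore occurs only at the start of a block. So the last $2\ell$ rounds reveal the previous complete block and the part of the current block already played. Player Y draws the current block letter by letter from its conditional distribution.

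If the letters played so far have probability zero, Y completes them to a block in a fixed way. If its last $2\ell$ moves are not part of any sequence of blocks, Y tosses a fair coin. From every opening, Y almost surely follows the rule above from some time on. The strategy has memory $2\ell\le Cn$.

*Payoff.* The two players' moves in successive blocks form a Markov chain. From every state it can reach the block in which $a$, the label and all moves of X are zero. This also holds at $\phi=0$. The stationary distribution is therefore unique and smooth in $(p,\phi)$. Let $J(p,\phi)$ be the frequency of idle blocks, so that $J(p,0)=1$.

Tests start at rate $\phi J$ per block, and each ends almost surely. An answer is drawn only after the hit has been decided. Given $h$, the two answers in a test are therefore independent with mean $p_h$. It follows that $\mathbb EQ=\phi J\,4^{-n}|\delta|^2$. Taking expectations in (7) gives $\mathbb EW=O\ell-\mathbb EQ$, so
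$$s_X(p)=O-\frac{\phi\,J(p,\phi)}{4^n\ell}\,|\delta|^2 .$$
Hence
$$\nabla s_X(p)\cdot(p^*-p)=\frac{\phi\,|\delta|^2}{4^n\ell}\,\big(2J+\delta\cdot\nabla_pJ\big).$$
The last factor tends uniformly to $2$ as $\phi\to0$. For small $\phi>0$, the only rest point is $p^*$. ∎

Table I collects the bounds.

**Table I.** Least memory of Y that suffices for all targets, in any PD.

| Learner | Least memory | Theorems |
|---|---|---|
| reactive | $2$ | 1, 4 |
| memory-one, with errors | $2$ | 3, 5 |
| reactive-$n$, $n\ge2$ | $n$ or $n+1$ | 3, 4 |
| memory-$n$, with errors | between $n+1$ and $Cn$ | 3, 6 |

## IV. Discussion & Conclusion

The learning outcomes found by Chen and Fu [6] all lie on the boundary of the reactive square. Theorem 1 shows that no other memory-one strategy could have singled out an interior point. With two rounds of memory, Y can single out any point. The baseline $O\in(P,R)$ is free in all our constructions, and $s_X$ can be made arbitrarily close to it. Player Y can thus prescribe the learner's strategy exactly and, independently, its payoff approximately.

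These results delimit the principle of Press and Dyson that longer memory gives no advantage against a memory-one player [1]. For each fixed $p$, a longer-memory strategy can be replaced by a memory-one average without changing the payoffs. That average depends on $p$, however, and a learner compares different values of $p$. By Theorems 3 and 5, one more round enlarges the set of attainable targets from at most sixteen points to the whole four-dimensional box.

The results have limits. The incentives are small, so learning may be slow, and we give no convergence rate. We assume undiscounted payoffs, exact gradients and error-free play by Y. The target is a best reply only within the learner's own strategy class. Two exact thresholds also remain open for $n\ge2$: whether memory $n$ reaches all reactive-$n$ targets, and whether memory $n+1$ reaches all memory-$n$ targets.

## References

[1] W. H. Press and F. J. Dyson. Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. *Proc. Natl. Acad. Sci. USA*, 109:10409–10413, 2012.

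[2] M. C. Boerlijst, M. A. Nowak, and K. Sigmund. Equal pay for all prisoners. *Amer. Math. Monthly*, 104:303–305, 1997.

[3] J. Chen and A. Zinger. The robustness of zero-determinant strategies in iterated Prisoner's Dilemma games. *J. Theor. Biol.*, 357:46–54, 2014.

[4] A. Mirani and A. McAvoy. Payoff landscapes and the robustness of selfish optimization in iterated games. arXiv:2111.14246.

[5] X. Chen and F. Fu. Outlearning extortioners: unbending strategies can foster reciprocal fairness and cooperation. *PNAS Nexus*, 2:pgad176, 2023.

[6] X. Chen and F. Fu. Steering control of payoff-maximizing players in adaptive learning dynamics. arXiv:2305.18720.

[7] F. Zhu and F. Lin. Constant-memory strategies in stochastic games: best responses and equilibria. arXiv:2505.07008.

[8] J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. arXiv:2110.07409.

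[9] E. Tewolde, C. Oesterheld, V. Conitzer, and P. W. Goldberg. The computational complexity of single-player imperfect-recall games. arXiv:2305.17805.

[10] Y. Fujimoto, K. Ariu, and K. Abe. Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games. In *Proc. AAAI*, 2024.

[11] H. Zhang, D. C. Parkes, and Y. Chen. Policy teaching through reward function learning. In *Proc. ACM Conference on Electronic Commerce*, 2009.

[12] H. Zhang, S. Du, and R. Dong. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081.

[13] E. Akin. The iterated Prisoner's Dilemma: good strategies and their dynamics. In *Ergodic Theory: Advances in Dynamical Systems*. De Gruyter, 2016.

[14] M. Ueda. Controlling conditional expectations by zero-determinant strategies. arXiv:2012.10231.

[15] N. E. Glynatsi et al. Conditional cooperation with longer memory. arXiv:2402.02437.

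[16] K. E. Avrachenkov, J. A. Filar, and P. G. Howlett. *Analytic Perturbation Theory and Its Applications*. SIAM, 2013.

[17] A. S. Manne. Linear programming and sequential decisions. *Management Science*, 6:259–267, 1960.

[18] P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 17:34–43, 1946.
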